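# The Minimax Rate of Personalized Federated Learning for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning holds $m$ samples of its own and can draw on $N\ge m$ samples from a global distribution at total variation distance at most $\varepsilon$. For every bounded hypothesis class, we determine up to universal constants the smallest excess risk that the client can guarantee. It is $R_N+\varepsilon R_{\lceil\varepsilon^2m\rceil}$, where $R_k$ is the worst-case Rademacher complexity of the class on $k$ points. The upper bound holds for all Lipschitz losses. The lower bound holds for the hinge loss and all learners that output mixtures of hypotheses. Consequently, personalization beats both local and global training by an unbounded factor exactly when $R_k$ tends to zero but is not $O(k^{-1/2})$. Interpolation with a single mixing weight can miss this gain by a polynomial factor. A rule with one weight per sample attains it, at any fixed confidence, without knowing $\varepsilon$. The proofs rest on a new sup-norm approximation theorem for arbitrary function classes.

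## 1 Introduction

Federated learning trains a shared model on the data of many clients (McMahan et al., 2017). When the clients' distributions differ, the shared model is biased for each of them, while a purely local model has few samples to learn from. Deng, Kamani and Mahdavi (2020) proposed adaptive personalized federated learning (APFL), in which each client mixes the two models with a learned weight. For classes of finite VC dimension, they bounded the risk of the mixture in terms of the local sample size, the global sample size, and the total variation distance between the local and global distributions. They asked when personalization is better and how much of it a client needs. They also left open a theory for more general losses, such as the hinge loss, and for tighter divergences.

The known minimax answers are largely negative. For VC classes (Hanneke and Kpotufe, 2019) and for strongly convex problems (Chen et al., 2023), under the respective notions of relatedness, it is rate optimal to choose between local and global training. It has remained unclear whether this alternative is a general fact about personalization.

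We settle the question for the three quantities in the APFL bound. Let $R_k$ be the worst-case Rademacher complexity of the class. With $m$ local samples, $N$ global samples and distance $\varepsilon$, the minimax excess risk is

$$\mathcal E(m,N,\varepsilon)\;\asymp\;R_N+\varepsilon\,R_{\lceil\varepsilon^2m\rceil}.$$

The constants are universal, and no regularity of the class or of the sequence $R_k$ is assumed. The ordinary learning curve of a class therefore determines its personalized learning curve.

For VC classes the formula reduces to the known alternative. When $R_k\asymp k^{-1/p}$ with $p>2$, as for Lipschitz functions of $p$ variables, the alternative fails. A client that needs $\eta^{-p}$ samples to reach a small excess risk $\eta$ alone needs only $\varepsilon^{p-2}\eta^{-p}$ samples in a large federation. This holds even though the global model's worst-case excess risk remains of order $\varepsilon$.

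The optimal learner divides each hypothesis into a coarse part, which it evaluates on local data, and a uniformly small remainder, which it evaluates on global data. Our main technical result is that every class admits such a division with no logarithmic loss.

**Organization.** Section 2 reviews earlier work, and Section 3 states the minimax theorem. Section 4 describes the learners and Section 5 gives their analysis. Section 6 draws consequences, and Section 7 lists what remains open. The three theorems are proved in the appendices.

## 2 Related Work

**Personalization by interpolation:** Deng et al. (2020) and Mansour et al. (2020) analyze mixtures of local and global models. Pooling and weighting of samples were studied by Crammer et al. (2008) and Ben-David et al. (2010). In our setting, the standard analysis of a weighted empirical risk gives the rate $\min\{R_m,\,R_N+\varepsilon R_1\}$. Theorem 1 is never worse than this, up to constants, and can be polynomially better.

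**Minimax alternatives:** Besides the results cited above, Chakraborty and Maity (2026) show that pooling the best subset of sources is optimal in parametric estimation. Hanneke and Kpotufe (2024) identify situations in which two samples are worth more than the better one. They describe relatedness through excess risks, and under that description no such gain arises for convex losses on convex classes. Our gains do arise for convex classes, because total variation also constrains the fine structure of the distributions.

**Gains in specific models:** Rates that beat both single-sample rates are known for smooth regression under covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026) and for sparse regression with $\ell_1$-close coefficients (Li et al., 2022). We know of no earlier characterization that covers every class.

**Covering numbers:** Sup-norm covers of real-valued classes were studied by Alon et al. (1997) and Rudelson and Vershynin (2006). Their size must in general grow with the number of points, so they do not give our bound. Alon et al. (2026) use sample compression to obtain covers that may fail on a small fraction of the points. Lemma 4 is a Rademacher version of these estimates. Its proof uses Maurey's empirical method and median boosting (Hanneke et al., 2019). Theorem 2 resembles the decomposition theorem of Bednorz and Latała (2014), where the remainder is small in $\ell_1$, but does not use it.

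**Other borrowed ideas:** The correction in Section 4.1 has the form of a control variate, as in Angelopoulos et al. (2023). The adaptive rule follows ideas of Lepski (1990) and Candès and Tao (2007). Lemma 6 uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), together with the information bound of Russo and Zou (2016). Liu and Zadik (2026) also use Bayesian estimation to study suprema of random processes.

## 3 Personalized Federated Learning

Let $\mathcal H$ be a class of at least two functions from $\mathcal X$ to $[-1,1]$. The loss $\ell$ is bounded and $1$-Lipschitz in the prediction. Write $\ell_h(x,y)=\ell(h(x),y)$ and $\mathcal L_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell_h$.

A client has a local sample $Z_1,\dots,Z_m\sim\mathcal D$ and a global sample $Z'_1,\dots,Z'_N\sim\bar{\mathcal D}$, all independent, with $N\ge m$. The corresponding empirical risks are $\hat{\mathcal L}_{\mathcal D}$ and $\hat{\mathcal L}_{\bar{\mathcal D}}$. For some $\varepsilon\in(0,1]$,

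$$\mathrm{TV}(\mathcal D,\bar{\mathcal D})=\tfrac12\|\mathcal D-\bar{\mathcal D}\|_1\le\varepsilon .$$

The letters $c,C$ denote positive universal constants whose values may change. We adopt the usual measurability conventions, and minimizers may be replaced by arbitrarily accurate near-minimizers.

### 3.1 Personalized model

APFL outputs $\alpha\hat h_{\rm loc}+(1-\alpha)\bar h$. Here $\bar h$ minimizes $\hat{\mathcal L}_{\bar{\mathcal D}}$ over $\mathcal H$, and $\hat h_{\rm loc}$ minimizes $\hat{\mathcal L}_{\mathcal D}(\alpha h+(1-\alpha)\bar h)$ over $h\in\mathcal H$. Data interpolation instead minimizes $\alpha\hat{\mathcal L}_{\mathcal D}+(1-\alpha)\hat{\mathcal L}_{\bar{\mathcal D}}$. Both outputs lie in the convex hull of $\mathcal H$. We allow every possibly randomized learner $\hat h$ with values in this hull, and define

$$\mathcal E(m,N,\varepsilon)=\inf_{\hat h}\ \sup_{\mathrm{TV}(\mathcal D,\bar{\mathcal D})\le\varepsilon}\ \Big[\mathbb E\,\mathcal L_{\mathcal D}(\hat h)-\inf_{h\in\mathcal H}\mathcal L_{\mathcal D}(h)\Big].$$

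### 3.2 Generalization guarantees

**Definition 1 (Rademacher complexity).** For a bounded class $\mathcal F$ of real functions, let

$$R_k(\mathcal F)=\sup_{z_1,\dots,z_k}\ \mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{j=1}^k\sigma_jf(z_j),$$

where the $\sigma_j$ are independent uniform signs and points may repeat. We write $R_k=R_k(\mathcal H)$. Note that $2R_1(\mathcal F)$ is the sup-norm diameter of $\mathcal F$.

**Theorem 1 (Minimax rate).** *For the hinge loss with labels in $\{-1,1\}$, every class $\mathcal H$, all $N\ge m\ge1$ and all $\varepsilon\in(0,1]$,*

$$c\left(R_N+\varepsilon R_{\lceil\varepsilon^2m\rceil}\right)\ \le\ \mathcal E(m,N,\varepsilon)\ \le\ C\left(R_N+\varepsilon R_{\lceil\varepsilon^2m\rceil}\right).$$

*The upper bound holds for every $1$-Lipschitz loss, with a learner whose output lies in $\mathcal H$. The lower bound holds even if the two distributions have the same input marginal and $|d\mathcal D/d\bar{\mathcal D}-1|\le\varepsilon$.*

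*Proof.* See Appendix A.2. ∎

The second term has a simple interpretation. A perturbation of size $\varepsilon$ can be learned from $m$ samples along about $k=\varepsilon^2m$ directions. The structure of $\mathcal H$ beyond $k$ degrees of freedom has amplitude about $R_k$, so global data evaluate it with bias $\varepsilon R_k$.

**Corollary 1.** *If $R_k\asymp k^{-1/p}$ with $p\ge2$, then for the hinge loss*

$$\mathcal E(m,N,\varepsilon)\asymp N^{-1/p}+\min\{\varepsilon,\ \varepsilon^{1-2/p}m^{-1/p}\}.$$

**Remark 1.** For predictions in $[-1,1]$ and binary labels, the hinge loss equals the absolute loss. It also equals twice the error probability of the associated randomized classifier. The lower bound therefore covers these losses too. The upper bound additionally covers the logistic, squared hinge and bounded squared losses, after rescaling.

**Remark 2.** Suppose that $n-1$ other clients hold $m$ samples each, and let $\bar{\mathcal D}$ be the average of their distributions. Use all their $N=(n-1)m$ points in $\hat{\mathcal L}_{\bar{\mathcal D}}$. In the pairing of Section 4, take $Z'_i$ to be the $i$th point of a client chosen uniformly and independently for each $i$. The proofs apply unchanged.

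## 4 Learning Method

Let $\mu$ be the uniform probability measure on $[m]$. On $\mathbb R^m$ we use the norms $\|\cdot\|_p$ of $L_p(\mu)$ and the inner product $\langle x,y\rangle=\mu(xy)$. Unnormalized norms are written $|\cdot|_p$. Let $G$ be $\sqrt m$ times a standard Gaussian vector, so that $\langle G,x\rangle\sim\mathcal N(0,\|x\|_2^2)$. The Gaussian width of $U\subset\mathbb R^m$ is

$$w(U)=\mathbb E\sup_{u\in U}\langle G,u\rangle .$$

For a real function $\varphi$ on $\mathcal H$, put $\operatorname{osc}\varphi=\sup_h\varphi(h)-\inf_h\varphi(h)$. A minimizer of an estimated risk $\tilde{\mathcal L}$ has excess risk at most $\operatorname{osc}(\tilde{\mathcal L}-\mathcal L_{\mathcal D})$.

### 4.1 Coarse local correction

For $i\le m$, pair $Z_i$ with $Z'_i$ and draw an independent uniform sign $\xi_i$. Set $(A_i,B_i)=(Z_i,Z'_i)$ if $\xi_i=1$, and $(A_i,B_i)=(Z'_i,Z_i)$ otherwise. Define $t_h\in\mathbb R^m$ by

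$$t_h(i)=\ell_h(A_i)-\ell_h(B_i).$$

By contraction, the class $\{t_h\}$ of functions on $[m]$ has Rademacher complexity at most $2R_k$. For every $k$, Theorem 2 below supplies vectors $u^k_h$ with

$$\sup_h\|u_h^k-t_h\|_\infty\le CR_k,\qquad w(\{u^k_h:h\in\mathcal H\})\le C\sqrt k\,R_k. \tag{1}$$

These vectors are computed from the shuffled pairs $(A,B)$, without using $\xi$.

When $\varepsilon$ is known, the learner takes $k=\lceil\varepsilon^2m\rceil$ and minimizes $\hat{\mathcal L}_{\bar{\mathcal D}}+\hat\Delta$ over $\mathcal H$, where

$$\hat\Delta(h)=\begin{cases}\langle\xi,u^k_h\rangle&\text{if }\varepsilon^2m\ge1,\\0&\text{otherwise.}\end{cases} \tag{2}$$

### 4.2 Adaptive choice of $\alpha$

When $\varepsilon$ is unknown, each pair receives its own mixing weight. The learner chooses the smallest weights that explain the difference between the two samples at every resolution.

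> **Algorithm 1: Sample-wise mixing**
>
> **Input:** the two samples and a confidence parameter $\delta\in(0,1)$. Put $\Lambda=\log(4/\delta)$, and let $C_0$ be a sufficiently large universal constant.
>
> 1. For $l=0,\dots,\lceil\log_4m\rceil$, let $k_l$ be the largest $k\le m$ with $\sqrt kR_k\le2^lR_1$. Put $\gamma_l=C_0R_1(2^l+\sqrt\Lambda)/\sqrt m$.
> 2. Choose $\alpha\in[-1,1]^m$ of least norm $\|\alpha\|_1$ subject to
> $$\operatorname{osc}\,\langle(1-\alpha)\xi,\,u^{k_l}_h\rangle\le2\gamma_l\quad\text{for all }l.$$
>
> **Output:** a minimizer over $\mathcal H$ of
> $$\hat{\mathcal L}_{\bar{\mathcal D}}(h)+\frac1m\sum_{i=1}^m\alpha_i\big(\ell_h(Z_i)-\ell_h(Z'_i)\big).$$

Products of vectors are coordinatewise. Step 2 is a convex program, and $\alpha\equiv1$ is always feasible. The choice $\alpha\equiv0$ gives global training. When $N=m$, a constant $\alpha\in[0,1]$ gives data interpolation.

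## 5 Analysis

**Theorem 2 (Sup-norm approximation).** *For every nonempty bounded $T\subset\mathbb R^m$ and every integer $k\ge1$, there is a map $u:T\to\mathbb R^m$ with*

$$\sup_{t\in T}\|u(t)-t\|_\infty\le C\,R_k(T),\qquad w(u(T))\le C\sqrt k\,R_k(T).$$

*Proof.* See Appendix B. ∎

**Technical challenges.** A perturbation that is small in total variation can sit on very few coordinates, so $u(t)$ must be accurate on all of them. A sup-norm net would cost factors depending on $m$. We start instead from an $L_p$ net and repair it on smaller and smaller exceptional sets. Exact indicators of these sets can have large Gaussian width. The central step, Lemma 6, constructs majorants of the indicators that have small width. By duality, it reduces to showing that $k$ samples from a suitably subgaussian random density cannot make its posterior mean very concentrated.

**Theorem 3 (Unknown heterogeneity).** *For every $1$-Lipschitz loss and every pair with $\mathrm{TV}(\mathcal D,\bar{\mathcal D})\le\varepsilon$, with probability at least $1-\delta$ the excess risk of Algorithm 1 is at most*

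$$C\Big(R_N+\varepsilon R_{\lceil\varepsilon^2m\rceil}+R_1\min\big\{\varepsilon,\sqrt{\Lambda/m}\big\}+R_1\sqrt{\Lambda/N}\Big).$$

*In particular, it is at most $C\sqrt\Lambda\,\big(R_N+\varepsilon R_{\lceil\varepsilon^2m\rceil}\big)$.*

*Proof.* See Appendix A.3. ∎

## 6 Discussion and Extensions

Throughout this section the loss is the hinge loss.

**When personalization helps.** Learners that use only local data have minimax risk of order $R_m$. Learners that use only global data have minimax risk of order $R_N+\varepsilon R_1$. The upper bounds follow from empirical risk minimization, and the lower bounds from Lemma 3. Put

$$\mathcal B(m,N,\varepsilon)=\min\{R_m,\ R_N+\varepsilon R_1\}.$$

**Corollary 2.** *The ratio $\mathcal B/\mathcal E$ is unbounded over $(m,N,\varepsilon)$ if and only if $R_k\to0$ and $\sup_k\sqrt kR_k=\infty$.*

*Proof.* If $R_k\not\to0$, then $\mathcal E$ is bounded below, while $\mathcal B\le1$. If $\sqrt kR_k\le AR_1$ for all $k$, then $\mathcal B\le R_N+AR_1\min\{\varepsilon,m^{-1/2}\}$. By (4) and Theorem 1, this is at most $CA\,\mathcal E$.

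In the remaining case take $\varepsilon=R_m$ and let $N\to\infty$. Then $\mathcal B\ge R_1R_m$, whereas $\limsup_N\mathcal E\le CR_mR_{\lceil mR_m^2\rceil}$. The last factor tends to zero along a sequence with $mR_m^2\to\infty$. ∎

**Comparison with a single mixing weight.** A better choice of the scalar $\alpha$ cannot recover the optimal rate.

**Proposition 1.** *For each $p>2$ there is a convex class with $R_k\asymp k^{-1/p}$ and the following property. Let $N=m^2$ and $\varepsilon=m^{-1/p}/8$. For some pair of distributions at distance at most $\varepsilon$, with probability tending to one as $m\to\infty$, APFL and data interpolation have excess risk $m^{-1/p}/8$ simultaneously for all $\alpha\in[0,1]$. The minimax risk is of order $m^{-2(p-1)/p^2}$.*

*Proof.* Take $\mathcal X=\{0,1,2,\dots\}$. Let $\mathcal H$ consist of all $h$ with $|h(0)|\le1$ and

$$\Big(\sum_{x\ge1}|h(x)|^p\Big)^{1/p}\le\frac{1-h(0)}2.$$

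Put $q=p/(p-1)$. Using $k$ distinct nonzero points gives $R_k\ge k^{-1/p}$. For points with multiplicities $n_x$, the inequalities of Hölder and Jensen bound the Rademacher sum by $\sqrt k+(\sum_xn_x^{q/2})^{1/q}$. Hence $R_k\le2k^{-1/p}$, and Corollary 1 gives the minimax risk.

Let $x=0$ with probability $1/2$. Otherwise let $x$ be uniform on $\{1,\dots,N^3\}$, with a uniform label. At $x=0$ the mean label is $\varepsilon$ under $\mathcal D$ and $-\varepsilon$ under $\bar{\mathcal D}$. With probability tending to one, the following all hold:

- no nonzero input repeats;
- at least $m/4$ local inputs are nonzero;
- the empirical mean of $y\mathbf 1\{x=0\}$ is below $\varepsilon$ on the local sample and below $0$ on the global sample.

The interpolated empirical risk has the form $1-c_\alpha h(0)-\sum_{x\ge1}\nu_\alpha(x)h(x)$. On this event $c_\alpha<\alpha\varepsilon$ and $|\nu_\alpha|_q\ge\alpha(m/4)^{1/q}/m\ge2\alpha\varepsilon$. For fixed $h(0)$, the minimum is $1-c_\alpha h(0)-(1-h(0))|\nu_\alpha|_q/2$, which is strictly increasing in $h(0)$. Every minimizer therefore has $h(0)=-1$.

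The loss is affine on $[-1,1]$, so the APFL model is a mixture of minimizers for $\alpha=0$ and $\alpha=1$. It too has $h(0)=-1$. Since $\mathcal L_{\mathcal D}(h)=1-\varepsilon h(0)/2$, the excess risk is $\varepsilon$. ∎

**Other divergences.** The pairs in our lower bound have squared Hellinger distance, Kullback–Leibler divergence and $\chi^2$ divergence at most $\varepsilon^2$. Each of these conditions implies $\mathrm{TV}\le\varepsilon$. Theorem 1 therefore holds as stated under any of them, and none of these stronger assumptions improves the rate.

**Clients at different distances.** Suppose there are $N$ independent points. The law $P_j$ of the $j$th point is within a known distance $\varepsilon_j$ of $\mathcal D$, where $0=\varepsilon_1\le\dots\le\varepsilon_N\le1$. Put $a_j=\varepsilon_jR_{\lceil\varepsilon_j^2j\rceil}$, with $a_j=0$ when $\varepsilon_j=0$.

**Corollary 3.** *The minimax risk lies between $c(R_N+\max_ja_j)$ and $C\big(R_N+\sum_{s\ge1:\,2^s\le N}a_{2^s}\big)$.*

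*Proof.* For the lower bound $ca_j$, apply Lemma 3 with $b=\varepsilon_j$, drawing the first $j-1$ points from $\mathcal D$ and the others from $\mathcal D_0$. For the lower bound $cR_N$, take $b=1$ and $n=N$.

For the upper bound, let $L_s$ be the average risk function of $P_1,\dots,P_{2^s}$, so that $L_0=\mathcal L_{\mathcal D}$. Pair point $j$ with point $j+2^{s-1}$ for $j\le2^{s-1}$. Their laws are within $\min\{1,2\varepsilon_{2^s}\}$ of each other. By Lemma 2(d) and (3), we can estimate $2(L_{s-1}-L_s)$ with an error of expected oscillation at most $Ca_{2^s}$. Estimate the last $L_s$ by its empirical mean, at cost $CR_N$, and telescope. ∎

## 7 Conclusion and Future Work

Under total variation heterogeneity, the worst-case value of global data to a client is determined by the ordinary learning curve of the hypothesis class. The alternative between local and global training fails for every class whose Rademacher complexity tends to zero but is not $O(k^{-1/2})$.

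These results are statistical. We make no claim of computational efficiency, and our learners bring $m$ global points together with the local data. Attaining the rate under communication or privacy constraints remains open. So does the exact rate for curved losses, or for predictors outside the convex hull of $\mathcal H$, where our upper bound need not be tight.

## Appendix A. Proof of Generalization Bounds

Besides the inequalities of Hoeffding and McDiarmid and the minimax theorem, we use the following standard facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

- **Symmetrization.** For independent $Z_j$ and either choice of sign, $\mathbb E\sup_f\pm\sum_j(f(Z_j)-\mathbb Ef(Z_j))\le2\,\mathbb E\sup_f\sum_j\sigma_jf(Z_j)$.
- **Contraction.** Applying a $1$-Lipschitz map to each coordinate does not increase Rademacher or Gaussian averages. The maps may differ between coordinates.
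- **Sudakov and Sudakov–Fernique.** A set $U$ that is $r$-separated in $L_2$ satisfies $r\sqrt{\log|U|}\le Cw(U)$. If every increment of one centered Gaussian process has variance at least that of the corresponding increment of another, then its expected maximum is at least as large.
- **Unions.** If all vectors in $U_1,\dots,U_M$ have $L_2$ norm at most $r$, then $w(\bigcup_jU_j)\le\max_jw(U_j)+r\sqrt{2\log M}$.
- **Convex concentration.** If $f$ is convex and $L$-Lipschitz for $|\cdot|_2$, and $\xi$ has independent coordinates in $[-1,1]$, then $\mathbb P(f(\xi)>\mathbb Ef(\xi)+x)\le e^{-x^2/(8L^2)}$.
- **Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

### A.1 Proof of Useful Lemmas

**Lemma 1.** *Let $r_k=R_k(\mathcal F)$ for a bounded class $\mathcal F$.*

*(a) The sequence $r_k$ is nonincreasing, and $kr_k$ is nondecreasing.*

*(b) For $a\in\mathbb R^k$ and any points, $\mathbb E\sup_f\sum_j\sigma_ja_jf(z_j)\le3|a|_2\sqrt k\,r_k$. In particular, for independent standard Gaussians $g_j$,*

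$$r_d\le3\sqrt{k/d}\;r_k\quad(d\le k),\qquad\mathbb E\sup_f\sum_{j\le k}g_jf(z_j)\le3kr_k. \tag{3}$$

*(c) For $a\in[-1,1]^n$ and any $k$, $\mathbb E\sup_f\sum_j\sigma_ja_jf(z_j)\le(|a|_1+k)r_k$.*

*Proof.* (a) An average of $k+1$ terms is the mean of its averages over $k$ terms, which gives the first claim. The second is Jensen's inequality applied to the last sign.

(b) Scale so that $|a|_2^2=k$. Repeat $z_j$ exactly $n_j=\lceil a_j^2\rceil$ times, so that $\sum_jn_j\le2k$. The sum $S_j$ of the signs at the copies of $z_j$ is symmetric. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{n_j/2}\ge|a_j|/\sqrt2$. By contraction, Jensen's inequality and (a), the left side is at most

$$\sqrt2\,\mathbb E\sup_f\sum_jS_jf(z_j)\le2\sqrt2\,kr_k.$$

For (3), take $a$ to be the indicator of $d$ coordinates, and then $a_j=|g_j|$.

(c) Keep term $j$ independently with probability $|a_j|$, and let $n'$ be the number of terms kept. By Jensen's inequality the left side is at most $\mathbb E[n'r_{n'}]$. By (a), $n'r_{n'}\le(n'+k)r_k$. ∎

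Taking $d=1$ in (3) gives

$$R_1N^{-1/2}\le3R_N,\qquad R_1\min\{\varepsilon,m^{-1/2}\}\le5\varepsilon R_{\lceil\varepsilon^2m\rceil}. \tag{4}$$

**Lemma 2.** *Apply the construction of Section 4.1 to independent points $Z_i\sim P_i$ and $Z'_i\sim P'_i$ with $\mathrm{TV}(P_i,P'_i)\le\varepsilon$. Put*

$$\Delta=\frac1m\sum_i(\mathcal L_{P_i}-\mathcal L_{P'_i}),\qquad\beta_i=\mathbb E[\xi_i\mid A_i,B_i].$$

*For every $k$:*

*(a) $\operatorname{osc}\Delta\le4\varepsilon R_1$ and $\mathbb E\|\beta\|_1\le2\varepsilon$.*

*(b) $\mathbb E[\operatorname{osc}\langle\xi-\beta,u^k_h\rangle\mid A,B]\le C\sqrt{k/m}\,R_k$.*

*(c) $\mathbb E\operatorname{osc}(\langle\beta,t_h\rangle-\Delta(h))\le C(\varepsilon+k/m)R_k$.*

*(d) The estimator (2) satisfies $\mathbb E\operatorname{osc}(\hat\Delta-\Delta)\le C\varepsilon R_{\lceil\varepsilon^2m\rceil}$.*

*Proof.* (a) The first claim follows from $|\ell_h-\ell_{h'}|\le2R_1$. By Bayes' rule,

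$$\mathbb E|\beta_i|=\mathrm{TV}(P_i\otimes P'_i,\ P'_i\otimes P_i)\le2\varepsilon.$$

(b) Given $(A,B)$, the vectors $u^k_h$ are fixed and the $\xi_i$ are independent with means $\beta_i$. Symmetrize, and bound the Rademacher average by $\sqrt{\pi/2}$ times the Gaussian average. This gives $Cw(\{u_h^k\})/\sqrt m$, and (1) applies.

(c) The triples $(A_i,B_i,\beta_i)$ are independent across $i$. Also $\mathbb E\langle\beta,t_h\rangle=\mathbb E\langle\xi,t_h\rangle=\Delta(h)$. Symmetrization and Lemma 1(c) give the bound $8(\mathbb E\|\beta\|_1+k/m)R_k$.

(d) If $\varepsilon^2m<1$, use (a). Otherwise $k=\lceil\varepsilon^2m\rceil\le2\varepsilon^2m$, and

$$\hat\Delta(h)-\Delta(h)=\langle\xi-\beta,u^k_h\rangle+\langle\beta,u_h^k-t_h\rangle+\big(\langle\beta,t_h\rangle-\Delta(h)\big).$$

By (1), the middle term is at most $C\|\beta\|_1R_k$ in absolute value. Parts (a)–(c) finish the proof. ∎

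**Lemma 3.** *Let $b\in(0,1]$, and let $n\ge0$ and $k\ge\max\{1,b^2n\}$ be integers. There are distributions $\mathcal D_0$ and $(\mathcal D_\sigma)$, with a common input marginal and $|d\mathcal D_\sigma/d\mathcal D_0-1|\le b$, that have the following property. Any learner with values in the convex hull of $\mathcal H$, given $n$ points from $\mathcal D_\sigma$ and any number from $\mathcal D_0$, has expected excess hinge risk at least $bR_k/72$ on $\mathcal D_\sigma$ for some $\sigma$.*

*Proof.* Put $K=36k$. Choose $x_1,\dots,x_K$ whose Rademacher average is at least $\frac34R_K$. To generate a point, draw $j$ uniformly from $[K]$ and take the input $x_j$. The label has mean $b\sigma_j$ under $\mathcal D_\sigma$ and mean $0$ under $\mathcal D_0$. Then

$$\mathcal L_{\mathcal D_\sigma}(h)=1-\frac bK\sum_j\sigma_jh(x_j).$$

Let $\sigma$ be uniform on $\{-1,1\}^K$. Reveal the index of each sample to the learner, and put $\hat\sigma=\mathbb E[\sigma\mid\text{data}]$. Given the indices, the coordinates of $\hat\sigma$ are independent and symmetric.

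Suppose index $j$ occurs $n_j$ times among the points from $\mathcal D_\sigma$. Let $p_\pm$ be the laws of its labels when $\sigma_j=\pm1$. Given the indices,

$$\mathbb E\sqrt{1-\hat\sigma_j^2}=\sum\sqrt{p_+p_-}=(1-b^2)^{n_j/2}.$$

By Jensen's inequality, $\mathbb E\hat\sigma_j^2\le1-(1-b^2)^{n_j}\le b^2n_j$. Hence $\mathbb E|\hat\sigma|_2^2\le k$, and Lemma 1(b) gives

$$\mathbb E\frac1K\sum_j\sigma_j\hat h(x_j)\le\mathbb E\sup_{h\in\mathcal H}\frac1K\sum_j\hat\sigma_jh(x_j)\le3\sqrt{k/K}\,R_K=\tfrac12R_K.$$

The average excess risk is thus at least $bR_K/4$. By (3), $R_K\ge R_k/18$. ∎

### A.2 Proof of Theorem 1

The excess risk of the learner in Section 4.1 is at most

$$\operatorname{osc}(\hat{\mathcal L}_{\bar{\mathcal D}}-\mathcal L_{\bar{\mathcal D}})+\operatorname{osc}(\hat\Delta-\Delta). \tag{5}$$

The first term has mean at most $4R_N$, by symmetrization and contraction. Lemma 2(d) bounds the second.

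For the lower bound, apply Lemma 3 twice. Taking $\mathcal D=\mathcal D_\sigma$, $\bar{\mathcal D}=\mathcal D_0$, $b=\varepsilon$ and $n=m$ gives $\varepsilon R_{\lceil\varepsilon^2m\rceil}/72$. Taking $\mathcal D=\bar{\mathcal D}=\mathcal D_\sigma$, $b=1$ and $k=2N$ gives $R_{2N}/72$, which is at least $cR_N$ by (3). ∎

### A.3 Proof of Theorem 3

Let $k=\lceil\varepsilon^2m\rceil$. By (1), $\|u_h^{k_l}-u_{h'}^{k_l}\|_\infty\le CR_1$ for all $h,h',l$. Given $(A,B)$, the function $\xi\mapsto\operatorname{osc}\langle\xi-\beta,u_h^{k_l}\rangle$ is therefore convex and $CR_1/\sqrt m$-Lipschitz. Its mean is at most $C2^lR_1/\sqrt m$ by Lemma 2(b). For large $C_0$, it exceeds $\gamma_l$ with probability at most $e^{-4^l-\Lambda}$.

Sum over $l$, and apply the inequalities of Hoeffding and McDiarmid to the other three quantities below. With probability at least $1-4e^{-\Lambda}=1-\delta$,

$$\begin{aligned}
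&\operatorname{osc}\langle\xi-\beta,u_h^{k_l}\rangle\le\gamma_l\quad\text{for all }l,\\
&\|\beta\|_1\le2\varepsilon+\sqrt{\Lambda/m},\\
&\operatorname{osc}(\langle\beta,t_h\rangle-\Delta(h))\le C(\varepsilon+k/m)R_k+CR_1\sqrt{\Lambda/m},\\
&\operatorname{osc}(\hat{\mathcal L}_{\bar{\mathcal D}}-\mathcal L_{\bar{\mathcal D}})\le4R_N+CR_1\sqrt{\Lambda/N}.
\end{aligned}$$

We work on this event. The excess risk is bounded by (5), now with $\hat\Delta(h)=\langle\alpha\xi,t_h\rangle$.

**Case 1: $\varepsilon\le\sqrt{\Lambda/m}$.** For large $C_0$ we have $\operatorname{osc}\langle\beta,u_h^{k_l}\rangle\le CR_1\|\beta\|_1\le\gamma_l$. Thus $\alpha=0$ is feasible and is chosen. The second term of (5) equals $\operatorname{osc}\Delta\le4\varepsilon R_1$.

**Case 2: $\varepsilon>\sqrt{\Lambda/m}$.** Now $k\le2\varepsilon^2m$. The vector $\xi\beta$ is feasible, so $\|\alpha\|_1\le\|\beta\|_1\le3\varepsilon$. Let $l$ be the least index with $\sqrt kR_k\le2^lR_1$. Then $k_l\ge k$. Moreover $2^lR_1\le3\sqrt kR_k$, by minimality if $l>0$ and by (3) if $l=0$. Hence

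$$\operatorname{osc}\langle\alpha\xi-\beta,t_h\rangle\le3\gamma_l+C\|\alpha\xi-\beta\|_1R_{k_l}\le C\varepsilon R_k+CR_1\sqrt{\Lambda/m}.$$

Adding the last two inequalities of the event gives the stated bound.

The final sentence of the theorem follows from (4). ∎

## Appendix B. Proof of the Approximation Theorem

From Appendix A we use only the standard facts and Lemma 1.

### B.1 Proof of Technical Lemmas

**Lemma 4.** *Let $T\subset\mathbb R^m$ be finite, and let $k,p\ge1$ be integers. Then $T$ has a partition into at most $\exp(Ckp^2)$ cells of $L_p$ diameter at most $CR_k(T)$.*

*Proof.* Write $r_d=R_d(T)$. We may assume $|T|\ge2$, so that $r_d>0$ by (3).

*Step 1: one net for all measures of bounded density.* Fix integers $d\ge1$ and $K\ge2$. We find $V\subset T$ with $\log|V|\le Cd\log K$ such that

$$\min_{v\in V}\nu|t-v|\le73r_d\quad\text{for all }t\in T\text{ and all probability measures }\nu\le K\mu. \tag{6}$$

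Define $\operatorname{dist}(\nu,\nu')=\max_{s,t\in T}\big|\nu|s-t|-\nu'|s-t|\big|$. By symmetrization and contraction, the empirical measure of $d$ samples from $\nu$ is at expected distance at most $8r_d$ from $\nu$.

Draw $8Kd$ points from $\mu$. For a given $\nu\le K\mu$, accept a point $i$ with probability $\nu(i)/(K\mu(i))$. This produces samples from $\nu$ at rate $1/K$. By Chebyshev's inequality, fewer than $d$ points are accepted with probability at most $1/4$. Together with Markov's inequality, this shows that with probability at least $1/2$, some $d$ of the drawn points have empirical measure within $32r_d$ of $\nu$.

The same $d$ points cannot serve two measures that are more than $64r_d$ apart. Any family of measures $\nu\le K\mu$ with that separation therefore has at most $2\binom{8Kd}d\le2(8eK)^d$ members. Take a maximal such family, and replace each member by a $d$-point empirical measure within $8r_d$ of it. Every $\nu\le K\mu$ is within $72r_d$ of one of these empirical measures $\lambda$.

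By (3), the Gaussian width of $T$ in $L_2(\lambda)$ is at most $3\sqrt d\,r_d$. Sudakov's inequality gives an $r_d$-net of $T$ in $L_2(\lambda)$, contained in $T$, with at most $e^{Cd}$ elements. The union of these nets satisfies (6).

*Step 2: boosting.* Fix an integer $J\ge1$, and take $K=16^J$ and $b=1100r_d$. Given $t$, choose $v_1,\dots,v_J\in V$ successively as follows. Put

$$\omega_j(i)=16^{\#\{j'\le j:\ |t(i)-v_{j'}(i)|>b\}},$$

and choose $v_{j+1}$ by applying (6) to $\nu_j=\omega_j\mu/\mu(\omega_j)\le K\mu$. By Markov's inequality, $\nu_j(|t-v_{j+1}|>b)\le1/15$. Hence $\mu(\omega_{j+1})\le2\mu(\omega_j)$, and $\mu(\omega_J)\le2^J$.

Wherever the coordinatewise median of $v_1,\dots,v_J$ differs from $t$ by more than $b$, we have $\omega_J\ge4^J$. This happens on a set of measure at most $2^{-J}$. Group the elements of $T$ by their sequences $(v_j)$. This gives at most $\exp(CdJ^2)$ cells, and any $s,t$ in one cell satisfy

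$$\mu(|s-t|>2200r_d)\le2^{1-J}.$$

*Step 3: all scales.* For every $j\ge0$ with $4^j\le k$, apply Step 2 with $d=\lceil k4^{-j}\rceil$ and $J=2p(j+1)$. The logarithm of the number of cells in the common refinement is at most

$$C\sum_jk4^{-j}p^2(j+1)^2\le Ckp^2.$$

Put $A=6600r_k$. By (3), any $s,t$ in one cell satisfy $\mu(|s-t|>2^jA)\le2\cdot4^{-p(j+1)}$ for these $j$. For larger $j$ the measure is zero, because $\|s-t\|_\infty\le2r_1\le6\sqrt k\,r_k$. Therefore

$$\|s-t\|_p^p\le A^p+2\sum_{j\ge0}(2^{j+1}A)^p4^{-p(j+1)}\le3A^p.\qquad∎$$

**Lemma 5.** *If $T\subset\mathbb R^m$ and $|T|\le e^k$, then $w(T)\le C\sqrt k\,R_k(T)$.*

*Proof.* The claim is trivial for a singleton, so normalize $R_k(T)=1$. Let $L\ge0$ be the least integer with $4^L\ge k$. For $0\le j<L$, apply Lemma 4 with $\lceil k4^{-j}\rceil$ in place of $k$ and with $p=4$. Let $\mathcal A_j$ be the common refinement of the partitions with indices $j,\dots,L-1$. Let $\mathcal A_L=\{T\}$, and let $\mathcal A_{-1}$ be the partition into singletons. For $0\le j\le L$, the cells of $\mathcal A_j$ have $L_4$ diameter at most $C2^j$, and $\log|\mathcal A_{j-1}|\le Ck4^{-j}$.

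Let $\hat\mu$ be the empirical measure of independent points $i_1,\dots,i_k\sim\mu$. Define

$$d_j=\max\big\{(\mu-\hat\mu)\big((s-t)^2\big):\ s,t\text{ in one cell of }\mathcal A_j\big\}\ge0.$$

We have $x^2\le\min\{x^2,\lambda^2\}+x^4/\lambda^2$, and the first summand is $2\lambda$-Lipschitz. Symmetrization and contraction, with $\lambda=2^{4j/3}$, give

$$\mathbb Ed_j\le8\lambda+C2^{4j}/\lambda^2\le C2^{4j/3}.$$

Given the sample, define a Gaussian process by

$$Y_t=k^{-1/2}\sum_{n\le k}g_nt(i_n)+\sum_{j=0}^L\sqrt{d_j}\;g_{j,\mathcal A_{j-1}(t)}.$$

Here all the $g$'s are independent standard Gaussians, and $\mathcal A_{j-1}(t)$ is the cell containing $t$. For $s\ne t$, let $j$ be the least index at which they share a cell. They are separated in $\mathcal A_{j-1}$, so

$$\mathbb E_g(Y_s-Y_t)^2\ge\hat\mu\big((s-t)^2\big)+d_j\ge\|s-t\|_2^2.$$

Apply the Sudakov–Fernique inequality and (3), and average over the sample:

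$$w(T)\le3\sqrt k+\sum_{j=0}^L\sqrt{2\,\mathbb Ed_j\,\log|\mathcal A_{j-1}|}\le3\sqrt k+C\sqrt k\sum_{j\ge0}2^{-j/3}.\qquad∎$$

Fix $k$ from now on. For a finite family $e=(e_s)$ of vectors in $\mathbb R^m$, put

$$Q(e)=k^{-1/2}w(\{e_s\})+\max_s\|e_s\|_2.$$

The functional $Q$ is subadditive and positively homogeneous. It does not increase under coordinatewise contractions that fix zero. If the index set is divided into $M$ parts, the bound for unions gives

$$Q(e)\le\Big(2+\sqrt{2k^{-1}\log M}\Big)\max_{\text{parts}}Q(e|_{\text{part}}). \tag{7}$$

**Lemma 6 (Majorants).** *Let $S\subset[0,1]^m$ be finite, with $R_k(S)\le1/16$. Let $\theta\in(0,1]$, and suppose that $\mu(s)\le\theta$ for all $s\in S$. Then there are vectors $\chi_s\ge0$, with $\chi_s(i)\ge1$ whenever $s(i)=1$, such that $Q(\chi)\le C\theta^{1/100}$.*

*Proof.* We may assume that $\theta$ is smaller than a suitable universal constant, since otherwise $\chi_s\equiv1$ works. Put $\eta=\theta^{1/100}$. It suffices to find $e_s\ge s-\frac12$ with $Q(e)\le\eta$, and to set $\chi_s=2(e_s)_+$.

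*Step 1: duality.* Let $\mathcal K$ be the set of families

$$x_s=k^{-1/2}\,\mathbb E[G\mathbf 1\{\tau=s\}]+y_s,\qquad\sum_s\|y_s\|_2\le1,$$

where $\tau$ is any $S$-valued random variable defined jointly with $G$. This set is convex. It is compact because the conditional laws of $\tau$ given $G$ form a weak-* compact set. We have $Q(e)=\max_{x\in\mathcal K}\sum_s\langle x_s,e_s\rangle$, so the minimax theorem gives

$$\inf_{e_s\ge s-1/2}Q(e)=\max_{x\in\mathcal K,\ x\ge0}\ \sum_s\langle x_s,s-\tfrac12\rangle. \tag{8}$$

Fix $x\ge0$ in $\mathcal K$. Put $p_s=\mathbb P(\tau=s)$, $z_s=x_s+\eta p_s\mathbf 1$ and $M=\sum_s\mu(z_s)$. Since $\mathbb EG=0$, we have $\eta\le M\le2$. Define

$$q_s=\mu(z_s)/M\ge\eta p_s/2.$$

When $q_s>0$, let $\rho_s=z_s/\mu(z_s)$, a probability density with respect to $\mu$. Let $\mathbf s$ have law $q$. We will prove that

$$\mathbb E\langle\rho_{\mathbf s},\mathbf s\rangle\le\tfrac12. \tag{9}$$

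This says that $\sum_s\langle z_s,s-\frac12\rangle\le0$. It implies that (8) is at most $\eta/2$, which proves the lemma.

*Step 2: an information bound.* Let $U$ be a finitely valued random variable defined jointly with $\mathbf s$, and let $\varphi_u$ be vectors with $\|\varphi_u\|_2\le1$. Write $I$ for mutual information. We claim that

$$\mathbb E\langle\rho_{\mathbf s},\varphi_U\rangle\le B\Big(1+\sqrt{I(\mathbf s;U)/k}\Big),\qquad B=2\eta^{-3/2}. \tag{10}$$

Let $\kappa_s$ be the law of $U$ given $\mathbf s=s$, and let $\bar\kappa$ be the law of $U$. Draw $U'$ from $\kappa_\tau$, conditionally independently of $G$. Since $Mq_s\rho_s=z_s$,

$$M\,\mathbb E\langle\rho_{\mathbf s},\varphi_U\rangle\le k^{-1/2}\,\mathbb E\langle G,\varphi_{U'}\rangle+1+\eta.$$

By data processing, the relative entropy of the law of $(G,U')$ with respect to $\mathrm{law}(G)\otimes\bar\kappa$ is at most

$$\sum_sp_s\mathrm{KL}(\kappa_s\|\bar\kappa)\le\frac2\eta\,I(\mathbf s;U).$$

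Under the product law, $\langle G,\varphi_{U'}\rangle$ has moment generating function at most $e^{\lambda^2/2}$. The Donsker–Varadhan inequality, optimized over $\lambda$, gives $\mathbb E\langle G,\varphi_{U'}\rangle\le2\sqrt{I(\mathbf s;U)/\eta}$. Dividing by $M\ge\eta$ proves (10).

*Step 3: the entropy of the posterior mean.* Given $\mathbf s$, draw $i_0,i_1,\dots$ independently with density $\rho_{\mathbf s}$. Put

$$\hat\rho_n=\mathbb E[\rho_{\mathbf s}\mid i_1,\dots,i_n],\qquad\Phi(n)=\mathbb E\,\mu(\hat\rho_n\log\hat\rho_n).$$

In terms of Shannon entropy, $\Phi(n)=\log m-H(i_0\mid i_1,\dots,i_n)$. So $\Phi$ is nondecreasing and takes values in $[0,\log m]$. We show that

$$\Phi(k)\le12\log(1/\eta)+C. \tag{11}$$

Fix $n\ge k$. Choose $n'\in\{0,n,2n,3n\}$ with $\Phi(n'+n)-\Phi(n')\le\Phi(4n)/4$. Let $Y$ and $Y'$ be disjoint blocks of $n$ and $n'$ samples, neither containing $i_0$. Let $\hat\rho$, $\rho'$ and $\rho''$ be the conditional means of $\rho_{\mathbf s}$ given $Y$, given $Y'$, and given both. By Donsker–Varadhan,

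$$\mu\big(\rho''\log\sqrt{\hat\rho}\big)\le\mathrm{KL}(\rho''\|\rho')+\log\langle\rho',\sqrt{\hat\rho}\rangle.$$

The left side has mean $\Phi(n)/2$, and the relative entropy has mean $\Phi(n'+n)-\Phi(n')$. Jensen's inequality therefore gives

$$\Phi(n)\le\tfrac12\Phi(4n)+2\log\mathbb E\langle\rho',\varphi_Y\rangle, \tag{12}$$

where $\varphi_Y=\sqrt{\hat\rho}$ satisfies $\|\varphi_Y\|_2=1$.

Draw $U$ from the conditional law of $Y$ given $Y'$, conditionally independently of $\mathbf s$. Then $(U,Y')$ has the same law as $(Y,Y')$, and $\mathbb E[\rho_{\mathbf s}\mid Y',U]=\rho'$. Hence

$$\mathbb E\langle\rho',\varphi_Y\rangle=\mathbb E\langle\rho_{\mathbf s},\varphi_U\rangle.$$

By data processing, the chain rule and exchangeability,

$$I(\mathbf s;U)\le I(Y';Y)=\sum_{j=0}^{n-1}\big(\Phi(n'+j)-\Phi(j)\big)\le n\,\Phi(4n).$$

Insert (10) into (12). Using $(1+\sqrt x)^2\le2(1+x)$, $n\ge k$ and $\log(1+x)\le1+x/4$, we obtain

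$$\Phi(n)\le\tfrac34\Phi(4n)+2\log B+\log(2n/k)+1.$$

Iterate this inequality over $n=4^jk$. Since $\Phi$ is bounded,

$$\Phi(k)\le\sum_{j\ge0}(3/4)^j\,(2\log B+2+j\log4)\le8\log B+C.$$

This proves (11).

*Step 4: proof of (9).* Let $\nu$ be the empirical measure of $i_1,\dots,i_k$. Symmetrization, conditionally on $\mathbf s$, gives

$$\mathbb E\max_s\big(\langle\rho_{\mathbf s},s\rangle-\nu(s)\big)\le2R_k(S).$$

Since $\nu$ is a function of the samples, Jensen's inequality gives

$$\mathbb E\max_s\big(\nu(s)-\langle\hat\rho_k,s\rangle\big)\le\mathbb E\max_s\big(\nu(s)-\langle\rho_{\mathbf s},s\rangle\big)\le2R_k(S).$$

Put $\lambda=\log(1/\theta)$. For every $s\in S$, convexity gives $\mu(e^{\lambda s})\le1+\theta e^\lambda=2$. By Donsker–Varadhan, $\lambda\langle\hat\rho_k,s\rangle\le\mu(\hat\rho_k\log\hat\rho_k)+\log2$ simultaneously for all $s$. Combining these estimates with (11) yields

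$$\mathbb E\langle\rho_{\mathbf s},\mathbf s\rangle\le4R_k(S)+\frac{\Phi(k)+\log2}{\log(1/\theta)}\le\frac14+\frac{12}{100}+\frac C{\log(1/\theta)}.$$

This is at most $1/2$ for small $\theta$. ∎

### B.2 Proof of Theorem 2

If $R_k(T)=0$, then $T$ is a single point by (3). Otherwise scale so that $R_k(T)=1$, and replace $T$ by a finite subset that is a $1$-net in the sup norm. It remains to treat a finite $T$ with $R_k(T)\le1$, and to obtain the bounds $C$ and $C\sqrt k$.

*Step 1: approximations and envelopes.* For $J\ge1$, apply Lemma 4 with $p=200J$. Let $v_J(t)\in T$ be a fixed representative of the cell of $t$. The map $v_J$ takes at most $\exp(CkJ^2)$ values, and $\|t-v_J(t)\|_{200J}\le A$ for a universal constant $A$.

Put $\lambda_j=2^j\max\{16,2A\}$, $a=2\lambda_0$ and $\psi(x)=\min\{1,(x-1)_+\}$. On a cell with representative $v$, consider the vectors $\psi(|t-v|/\lambda_j)$. By contraction, their Rademacher complexity on $k$ points is at most $1/16$. By Markov's inequality, their means are at most $2^{-200J(j+1)}$. Lemma 6 therefore gives vectors

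$$\chi_j(t)\ge\mathbf 1\{|t-v|\ge2\lambda_j\}$$

with $Q(\chi_j)\le C4^{-J(j+1)}$ on this cell.

Define $e_J=\sum_{j\ge0}2\lambda_j\chi_j$. For every $x\ge0$ we have $\sum_j2\lambda_j\mathbf 1\{x\ge2\lambda_j\}\ge x-a$. On each cell $Q(e_J)\le C4^{-J}$. Using (7), we conclude that on all of $T$,

$$e_J\ge0,\qquad|t-v_J(t)|\le a+e_J(t),\qquad Q(e_J)\le CJ4^{-J}. \tag{13}$$

*Step 2: the construction.* Put $E_J=2\sum_{j\ge J}2^{j-J}e_j$. Then

$$Q(E_J)\le CJ4^{-J},\qquad E_{J+1}\le E_J/2,\qquad e_J+e_{J+1}\le E_J/2. \tag{14}$$

Let $D_J(t)$ be the vector $v_{J+1}(t)-v_J(t)$, clipped in each coordinate to the interval $[-E_J(t),E_J(t)]$. Define

$$u(t)=v_1(t)+\sum_{J\ge1}D_J(t).$$

All these series converge, because $Q$ dominates the $L_2$ norm and $|D_J|\le E_J$.

*Step 3: the width.* Divide $T$ into at most $\exp(CkJ^2)$ parts on which both $v_J$ and $v_{J+1}$ are constant. On each part, $D_J$ is obtained from $E_J$ by a coordinatewise contraction that fixes zero. By (7) and (14), $Q(D_J)\le CJ^24^{-J}$.

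The set $v_1(T)\subset T$ has at most $e^{Ck}$ elements. Lemma 5 and Lemma 1(a) give $w(v_1(T))\le C\sqrt k$. Therefore

$$w(u(T))\le w(v_1(T))+\sqrt k\sum_{J\ge1}Q(D_J)\le C\sqrt k.$$

*Step 4: the uniform error.* Fix $t$ and one coordinate. Let $J_*$ be the first index with $E_{J_*}\le4a$ at this coordinate. For $J<J_*$, (13) and (14) give

$$|v_{J+1}-v_J|\le2a+e_J+e_{J+1}\le E_J.$$

No clipping occurs before $J_*$, so $u=v_{J_*}+\sum_{J\ge J_*}D_J$ at this coordinate. Hence

$$|u-t|\le a+e_{J_*}+2E_{J_*}\le11a.$$

Since $a$ is universal, the proof is complete. ∎
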